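\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Self-similarity discrepancies and the length of the path to normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Self-Similarity Test for Normality (SSTN) of Anarat and Schwender measures how a characteristic function changes from one self-similarity transform to the next. These transforms are the characteristic functions of the normalized sums in the central limit theorem. The test therefore inspects the first steps of a path that ends at the normal distribution.

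In this article, we ask how long the whole path is. For distributions with mean zero and variance one, we show that its length in the weighted $L^2$-distance of the SSTN is uniformly bounded. Its length in total variation is finite whenever the path converges in total variation, which strengthens Prokhorov's theorem without any additional assumption. In both cases, the length that remains after any step is at most a constant, depending on the distribution, times the current distance from the normal distribution. For every other non-degenerate stable limit, convergence does not imply finite length.

We also determine the largest length of a path that starts within a small distance $\eps$ of the normal distribution. With $\ell=\log(1/\eps)$, it is of exact order $\eps(\ell/\log\ell)^{5/2}$ for the distance of the SSTN, $\eps\ell^{5/4}$ for the Epps--Pulley distance, and $\eps\ell$ for total variation.
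\end{abstract}

\maketitle

\section{Introduction}

Tests for normality based on characteristic functions usually compare the standardized empirical characteristic function with that of the standard normal distribution. Classical examples are the tests of Murota and Takeuchi \cite{murota} and of Epps and Pulley \cite{epps}. Anarat and Schwender \cite{anarat} proceed differently. Their Self-Similarity Test for Normality (SSTN) forms the transforms $\psi(t/\sqrt m)^m$ of a characteristic function $\psi$ and compares each of them with the next one, up to a fixed level $M$.

If $\psi$ belongs to a distribution $P$ with mean zero and variance one, its $m$-th transform belongs to the distribution $P_m$ of the normalized sum of $m$ independent copies. The discrepancies of the SSTN thus measure the steps of the path $P_1,P_2,\dots$ towards the standard normal distribution $\gamma$. As noted in \cite{anarat}, these steps become small for every distribution. This raises the question of whether they are summable, i.e.\ whether the path has finite length, and of how this length compares with the direct distance to $\gamma$.

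The distance between $P_m$ and $\gamma$ is well understood. Prokhorov \cite{prokhorov} proved that it tends to zero in total variation if and only if some $P_m$ has a nonzero absolutely continuous component. Ranga Rao and Varadarajan \cite{rangarao} established almost everywhere convergence of the densities, and Bally and Caramellino \cite{bally} derived expansions in total variation under higher moments. Rozovskii \cite{rozovskii} and Hall \cite{hall82,hall83} described the order of the Kolmogorov distance by truncated moments. The relative entropy decreases along the path \cite{abbn}.

Closest to our question are results on series. Heyde \cite{heyde} showed that the Kolmogorov distances, weighted by $1/m$, are summable if and only if $\E[X^2\log(1+|X|)]<\infty$ for $X\sim P$. Friedman, Katz, and Koopmans \cite{fkk} showed that finite variance suffices if the variance of the approximating normal distribution is replaced by a truncated variance; see \cite{bang} for L\'evy processes. Distances between consecutive convolution powers were studied by Zaitsev \cite{zaitsev}, but without the rescaling that makes $\gamma$ a fixed point.

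These results do not determine the length of the path. The distances from $\gamma$ are not summable unless the first four moments of $P$ are those of $\gamma$, so the triangle inequality fails. By Heyde's theorem, it would not even be enough to show that the $m$-th step is smaller than the $m$-th distance by a factor of order $1/m$. We are not aware of earlier work on the length.

In this article, we show that finite variance is nevertheless sufficient. In particular,
\[
\|P_m-\gamma\|\to0\qquad\Longleftrightarrow\qquad\sum_{m=1}^\infty\|P_{m+1}-P_m\|<\infty
\]
in the total variation norm (Theorem~\ref{thm:finite}). If these conditions hold, the tail of the series has the same order as $\|P_m-\gamma\|$, however slowly or quickly this distance decays (Theorem~\ref{thm:order}). The constants in this comparison must depend on $P$, and Theorem~\ref{thm:worst} identifies the exact logarithmic factor that is lost in a uniform comparison of the total length with the initial distance.

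Section~\ref{s:theory} develops these results, Section~\ref{s:sample} applies them to the discrepancies computed from a sample, and Section~\ref{s:conclusions} concludes. The proofs are collected in the Supplementary Material, which follows the main text.

\section{Total self-similarity discrepancy}\label{s:theory}

\subsection{The path generated by the self-similarity operator}

Let $\mathcal P$ be the set of distributions on $\R$ with mean $0$ and variance $1$. The standard normal distribution $\gamma$ has density $\varphi$ and characteristic function $\psi_0$. For $P\in\mathcal P$ with characteristic function $\psi$, let $X,X_1,X_2,\ldots\sim P$ and $G\sim\gamma$ be independent. For $m\ge1$, the distribution $P_m$ of $Z_m=(X_1+\dots+X_m)/\sqrt m$ has the characteristic function
\[
\psi_m(t)=\mathcal S_m[\psi](t)=\psi(t/\sqrt m)^m .
\]
For a finite signed measure $\mu$, we write $\|\mu\|=|\mu|(\R)$ and $\widehat\mu(t)=\int e^{itx}\mu(dx)$.

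Fix $\beta>0$ and $0<T\le\infty$, and put
\[
\|f\|_w^2=\int_{-T}^Te^{-\beta t^2}|f(t)|^2\,dt .
\]
The SSTN uses $T<\infty$, while $T=\infty$ gives the Epps--Pulley distance up to a constant factor. The discrepancies and discrepancy measures of \cite{anarat} are
\[
D_m=\psi_{m+1}-\psi_m\qquad\text{and}\qquad\Delta_m=\|D_m\|_w^2 .
\]
We compare the remaining distance with the remaining length,
\begin{align*}
d_m^w&=\|\psi_m-\psi_0\|_w, & L_m^w&=\sum_{k\ge m}\sqrt{\Delta_k},\\
d_m^\TV&=\|P_m-\gamma\|, & L_m^\TV&=\sum_{k\ge m}\|P_{k+1}-P_k\|,
\end{align*}
and call $L_1^w$ the total self-similarity discrepancy of $P$. The central limit theorem, the triangle inequality, and the lower semicontinuity of $\|\cdot\|$ under weak convergence give
\begin{equation}\label{f:trivial}
d_m^w\le L_m^w,\qquad(\beta/\pi)^{1/4}\,d_m^w\le d_m^\TV\le L_m^\TV .
\end{equation}
We say that $P$ satisfies \emph{Prokhorov's condition} if some $P_m$ has a nonzero absolutely continuous component.

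The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $\beta$ and $T$ unless stated otherwise. We write $x\asymp y$ for $cy\le x\le Cy$.

\subsection{Integral representation of the discrepancies}\label{s:representation}

To estimate a step without passing through $\gamma$, we switch on the summand $X_{m+1}$ gradually while keeping the variance equal to one. For $m\ge1$ and $\tau\in[0,1]$, we abbreviate $\alpha=(m+\tau^2)^{-1/2}$ throughout. For a bounded continuous function $g$ and a finite signed measure $\mu$ with $\int|x|\,d|\mu|<\infty$, define
\[
K_g(u,v)=(v-\tau u)\,g(u+\tau v),\qquad
J_{m,\tau}(g,\mu)=\iint K_g(\alpha x,\alpha y)\,\mu(dx)\,\mu(dy).
\]

\begin{proposition}\label{prop:identity}
Let $P\in\mathcal P$, let $f\colon\R\to\mathbb C$ have a bounded continuous derivative, and put $g_\tau(x)=\E[f'(x+\alpha(X_2+\dots+X_m))]$. Then
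\[
\E[f(Z_{m+1})]-\E[f(Z_m)]=\int_0^1\frac{m}{m+\tau^2}\,J_{m,\tau}(g_\tau,P)\,d\tau .
\]
Moreover, $J_{m,\tau}(g,\gamma)=0$ for every bounded continuous $g$.
\end{proposition}

Differentiating with respect to the weights of a sum is a familiar device from Schur convexity, see, e.g., \cite{eaton}. Here it reduces both distances to the single quantity
\[
J_m^N(\mu)=\sup\big\{|J_{m,\tau}(g,\mu)|:\ \tau\in[0,1],\ g\in\mathcal G_N\big\},
\]
where $\mathcal G_N$ is the set of smooth $g\colon\R\to\mathbb C$ with $|g^{(j)}|\le1$ for $0\le j\le N$.

\begin{lemma}\label{lem:reduction}
Let $P\in\mathcal P$ and $N\in\mathbb N$.

\textup{(a)} If $\mu$ is as above and $\widehat\mu(s)=\psi(s)$ for $|s|\le a$, where $0<a\le\infty$, then
\[
|D_m(t)|\le(1+|t|)^{N+1}J_m^N(\mu)\qquad\text{for }|t|\le a\sqrt m .
\]

\textup{(b)} Suppose that the convolution power $P^{*k_0}$ dominates $c_0$ times Lebesgue measure on an interval of length $c_0\in(0,1]$. Then, with $C$ depending only on $N$, $k_0$, and $c_0$,
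\[
\|P_{m+1}-P_m\|\le C\big(J_m^N(P)+\|P-\gamma\|\,m^{-N-1}\big)\qquad\text{for }m\ge N+2 .
\]
\end{lemma}

The next lemma linearizes $J_{m,\tau}$ around $\gamma$. Its bounds involve the second absolute pseudomoment $\kappa$ (see \cite{zolotarev} for this notion).

\begin{lemma}\label{lem:linear}
Let $\sigma$ be a finite signed measure with $\int d\sigma=\int x\,d\sigma=0$ and $\kappa:=\int x^2\,d|\sigma|\le2$. For $g\in\mathcal G_3$, put
\[
A(u)=u\,\big[g(\tau u)-\tau g(u)-(1-\tau)g(0)\big].
\]
Then $|A(u)|\le2\min(|u|,|u|^3)$ and
\[
\Big|J_{m,\tau}(g,\gamma+\sigma)-\int A(\alpha x)\,\sigma(dx)\Big|\le\frac{4\kappa}{m^2}.
\]
Consequently, $\sum_{m\ge1}J_m^3(\gamma+\sigma)\le15\kappa$.
\end{lemma}

The important feature of $A$ is that it is cubic at the origin but grows only linearly. A value $x$ of the summands therefore contributes $O(x^2)$ to all steps together. Quadratic growth would give $x^2\log|x|$, which corresponds to Heyde's condition.

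\subsection{Length of the path}\label{s:length}

Combining the two lemmas answers the first part of our question.

\begin{theorem}\label{thm:finite}
Let $P\in\mathcal P$.

\textup{(a)} The total self-similarity discrepancy satisfies
\[
\sum_{m=1}^\infty\sqrt{\Delta_m}\le C\int x^2\,d|P-\gamma|\le2C,
\]
where $C=15\,\|(1+|t|)^4\|_w$.

\textup{(b)} Prokhorov's condition, the convergence $\|P_m-\gamma\|\to0$, and
\[
\sum_{m=1}^\infty\|P_{m+1}-P_m\|<\infty
\]
are equivalent.
\end{theorem}

We next consider the length that remains after $m$ steps. Let $P\ne\gamma$. Since $\gamma$ is determined by its moments, there is a largest even integer $q\ge2$ such that the moments of $P$ up to order $q$ exist and agree with those of $\gamma$. For $z\ge1$, let $\rho=\rho_0+\rho_1+\rho_2$, where
\[
\rho_0(z)=\E[X^q;|X|>z],\quad
\rho_1(z)=\frac{|\E[X^{q+1};|X|\le z]|}{z},\quad
\rho_2(z)=\frac{1+\E[X^{q+2};|X|\le z]}{z^2}.
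\]

\begin{theorem}\label{thm:order}
Let $P\in\mathcal P\setminus\{\gamma\}$ and $\delta_m=m^{1-q/2}\rho(\sqrt m)$. Then, for all $m\ge1$,
\[
L_m^w\asymp d_m^w\asymp\delta_m .
\]
If $P$ satisfies Prokhorov's condition, then also
\[
L_m^\TV\asymp d_m^\TV\asymp\delta_m .
\]
The constants depend on $P$, $\beta$, and $T$, but not on $m$.
\end{theorem}

Describing a distance by truncated moments of this kind is the leading term approach of \cite{rozovskii,hall82,hall83}, and our lower bound follows that approach. The new part of Theorem~\ref{thm:order} is the upper bound for the lengths. Under Prokhorov's condition, it shows in particular that the discrepancies on an arbitrarily short interval $[-T,T]$ determine the order of the total variation distance from normality.

Since a length controls all later levels at once, we obtain the following maximal versions of the theorems of Prokhorov and of Ranga Rao and Varadarajan.

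\begin{corollary}\label{cor:maximal}
Let $P\in\mathcal P$ satisfy Prokhorov's condition, and let $p_k$ be the density of the absolutely continuous part of $P_k$. There is a constant $C$ depending on $P$ such that, for all $m\ge1$,
\[
\sup_{k\ge m}\|P_k-\gamma\|\le C\|P_m-\gamma\|
\qquad\text{and}\qquad
\int\sup_{k\ge m}|p_k-\varphi|\,dx\le C\|P_m-\gamma\|.
\]
Moreover, there are $Y_k\sim P_k$ and $Y\sim\gamma$ on one probability space such that, for all $m\ge1$,
\[
\mathbb P(Y_k\ne Y\text{ for some }k\ge m)\le C\|P_m-\gamma\|.
\]
\end{corollary}

Every coupling has $\mathbb P(Y_m\ne Y)\ge\|P_m-\gamma\|/2$. Matching all levels $k\ge m$ simultaneously thus costs only a constant factor more than matching level $m$.

In the terminology of \cite{anarat}, a distribution $Q$ is self-similar if, for every $m$, there are $a_m>0$ and $b_m$ such that $a_m\sum_{j\le m}X_j+b_m\sim Q$ for independent $X_j\sim Q$. These are the stable distributions. Finite length singles out the normal ones among them.

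\begin{proposition}\label{prop:stable}
Let $Q$ be non-degenerate and self-similar with constants $a_m,b_m$. For an arbitrary distribution $P$, let $\widetilde P_m$ be the distribution of $a_m\sum_{j\le m}X_j+b_m$ for independent $X_j\sim P$. The implication
\[
\|\widetilde P_m-Q\|\to0\quad\Longrightarrow\quad\sum_m\|\widetilde P_{m+1}-\widetilde P_m\|<\infty
\]
holds for all $P$ if and only if $Q$ is normal. For non-normal $Q$, it fails even if the steps are measured by the $\|\cdot\|_w$-distance of the characteristic functions.
\end{proposition}

\subsection{Largest length near the normal distribution}\label{s:worst}

It remains to compare the total length with the initial distance uniformly in $P$. The bound in Theorem~\ref{thm:finite}(a) is not sufficient for this, since its pseudomoment equals $2$ for every discrete $P$. However, Lemma~\ref{lem:reduction}(a) allows us to replace $P-\gamma$ by a signed measure with the same Fourier transform near the origin. For small $\eps>0$, put
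\[
\ell=\log(1/\eps),\qquad a=\min(1,T/2),\qquad
R_\eps=\begin{cases}\ell/\log\ell,&T<\infty,\\ \sqrt\ell,&T=\infty.\end{cases}
\]

\begin{lemma}\label{lem:local}
Let $\eps$ be sufficiently small, depending on $\beta$ and $T$. If $P\in\mathcal P$ and $\|\psi-\psi_0\|_w\le\eps$, then there is a finite signed measure $\sigma$ with
\[
\widehat\sigma=\psi-\psi_0\ \text{ on }[-a,a]\qquad\text{and}\qquad\int(1+x^2)\,d|\sigma|\le C\eps R_\eps^{5/2}.
\]
\end{lemma}

The resulting bound on the length has the correct order.

\begin{theorem}\label{thm:worst}
For all sufficiently small $\eps>0$,
\begin{align*}
\textup{(a)}\quad&\sup\{L_1^w:\ P\in\mathcal P,\ d_1^w\le\eps\}\asymp\eps\,(\ell/\log\ell)^{5/2}&&\text{if }T<\infty,\\
\textup{(b)}\quad&\sup\{L_1^w:\ P\in\mathcal P,\ d_1^w\le\eps\}\asymp\eps\,\ell^{5/4}&&\text{if }T=\infty,\\
\textup{(c)}\quad&\sup\{L_1^\TV:\ P\in\mathcal P,\ d_1^\TV\le\eps\}\asymp\eps\,\ell .
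\end{align*}
The constants in \textup{(c)} are absolute.
\end{theorem}

In the examples that attain these orders, a small part $\eta$ of the variance is carried by very rare and very large values. The path first approaches $\mathcal N(0,1-\eta)$ and turns towards $\gamma$ much later. The logarithmic factors express how much variance can be hidden in this way from each of the three distances.

\section{Application to the SSTN}\label{s:sample}

Let $x_1,\dots,x_n$ be observations that are not all equal, and let $y_j=(x_j-\bar x)/s$, where $s^2$ is the sample variance with divisor $n$. The empirical distribution of the $y_j$ belongs to $\mathcal P$. Its characteristic function is the standardized empirical characteristic function $\widehat\psi_X^*$ of \cite{anarat}, and its discrepancy measures are the quantities $\Delta_m^{(n)}$ defined there. Our bounds therefore apply to every data set, whatever its origin. Put
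\[
L^{(n)}=\sum_{m=1}^\infty\sqrt{\Delta_m^{(n)}}\qquad\text{and}\qquad E^{(n)}=\|\widehat\psi_X^*-\psi_0\|_w .
\]

\begin{corollary}\label{cor:sample}
For every non-constant sample and every $M\ge1$, we have $E^{(n)}\le L^{(n)}\le C$ and
\[
\sum_{m>M}\sqrt{\Delta_m^{(n)}}\le C\bigg(\frac1{\sqrt M}\Big|\frac1n\sum_{j=1}^ny_j^3\Big|+\frac1{Mn}\sum_{j=1}^ny_j^4\bigg).
\]
For sufficiently small $\eps$, the supremum of $L^{(n)}$ over all samples of all sizes with $E^{(n)}\le\eps$ is of order $\eps R_\eps^{5/2}$.
\end{corollary}

Thus, the sample skewness and kurtosis bound everything that is discarded by stopping at level $M$. Moreover, all levels together agree with the direct comparison $E^{(n)}$ up to a logarithmic factor that cannot be improved. These statements concern the discrepancies before they are standardized by their null means and variances, so they do not rank the powers of the tests.

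\section{Conclusions}\label{s:conclusions}

We have shown that the self-similarity discrepancies of every standardized distribution are summable, and that the same holds in total variation under Prokhorov's condition. For a fixed distribution, the remaining length has the order of the remaining distance. Uniformly over distributions, the total length can exceed the initial distance by a logarithmic factor, whose order depends on whether the frequencies are restricted to a bounded interval.

The corresponding questions for the Hellinger and Wasserstein distances are not treated here. It would also be of interest to study the power of a test based on $L^{(n)}$, which requires no choice of $M$.

\section*{Supplementary Material}

Throughout, $\nu=P-\gamma$, $h=\widehat\nu=\psi-\psi_0$, and $\omega(u)=\min(|u|,|u|^3)$. Since $\omega$ increases with $|u|$,
\begin{equation}\label{f:omega}
\sum_{m\ge1}\omega(x/\sqrt m)\le\int_0^\infty\omega(x/\sqrt z)\,dz=4x^2 .
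\end{equation}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs for the integral representation}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Let $W_\tau=\alpha(X_1+\dots+X_m+\tau X_{m+1})$. Then $W_0=Z_m$, $W_1=Z_{m+1}$, and
\[
\frac{dW_\tau}{d\tau}=\alpha^3\big(mX_{m+1}-\tau(X_1+\dots+X_m)\big).
\]
By dominated convergence and symmetry in $X_1,\dots,X_m$,
\[
\frac d{d\tau}\E[f(W_\tau)]=m\alpha^2\,\E\big[(\alpha X_{m+1}-\tau\alpha X_1)f'(W_\tau)\big].
\]
Conditioning on $(X_1,X_{m+1})$ and integrating over $\tau$ gives the identity. For independent $G,G'\sim\gamma$, the centered variable $G'-\tau G$ is independent of $G+\tau G'$. Hence $J_{m,\tau}(g,\gamma)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(a) For $f(x)=e^{itx}$, we have $g_\tau(x)=it\,\psi(\alpha t)^{m-1}e^{itx}$, so that $(1+|t|)^{-N-1}g_\tau\in\mathcal G_N$. With $s=\alpha t$,
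\[
J_{m,\tau}(e^{it\cdot},\mu)=-i\alpha\big[\widehat\mu(s)\widehat\mu'(\tau s)-\tau\widehat\mu'(s)\widehat\mu(\tau s)\big].
\]
As $|s|\le a$, this expression is the same for $\mu$ and for $P$. Proposition~\ref{prop:identity} now gives the claim.

(b) We may assume $\eps:=\|\nu\|>0$. We use the standard device of splitting off a smooth component, see \cite{bally}, and keep track of the factor $\eps$. Let $C_b^\infty$ be the set of real functions that are bounded together with all their derivatives, and put
\[
\|\mu'\|=\sup\Big\{\Big|\int f'\,d\mu\Big|:\ f\in C_b^\infty,\ |f|\le1\Big\}.
\]
This quantity is subadditive and satisfies
\[
\|(\mu_1*\mu_2)'\|\le\|\mu_1'\|\,\|\mu_2\|,\qquad
\|\mathcal N(0,s^2)'\|\le1/s,\qquad
\|\mu*\mathcal N(0,s^2)-\mu\|\le s\|\mu'\| .
\]

Let $[x_0,x_0+c_0]$ be the interval in the assumption, and let $Q$ have the density $b(x)=(2/c_0)\sin^2(\pi(x-x_0)/c_0)$ on it. Then $P^{*k_0}=pQ+(1-p)\widetilde Q$ with $p=c_0^2/2$ and a probability measure $\widetilde Q$. Under $Q$, the score $b'/b$ has mean zero and finite variance. For independent $\xi_i\sim Q$, integration by parts in each variable gives
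\[
\E[f'(\xi_1+\dots+\xi_r)]=-\E\Big[f(\xi_1+\dots+\xi_r)\,\frac1r\sum_{i=1}^r\frac{b'}{b}(\xi_i)\Big],
\]
and therefore $\|(Q^{*r})'\|\le C/\sqrt r$.

For $j\ge1$, let $r=\lfloor(j-1)/k_0\rfloor$, and let $H$ be binomial with parameters $r$ and $p$. Expanding the factor $(P^{*k_0})^{*r}$, we write $P^{*(j-1)}=B+E$, where $E$ is the term in which $Q$ is never chosen. Then $\|E\|=(1-p)^r$ and
\[
\|B'\|\le C\,\E[H^{-1/2};H\ge1]\le C\,\E\big[(H+1)^{-1}\big]^{1/2}\le\frac{C}{\sqrt{p(r+1)}}\le\frac C{\sqrt j}.
\]
With $B_j=P*B+\gamma*E$ and $E_j=\nu*E$, we obtain
\begin{equation}\label{f:split}
P^{*j}=B_j+E_j,\qquad\|B_j'\|\le C/\sqrt j,\qquad\|E_j\|\le C\eps e^{-cj}.
\end{equation}

Put $\eta=\eps m^{-N-1}$. For $j\in\{m,m+1\}$, \eqref{f:split} yields
\begin{equation}\label{f:mollify}
\|P_j*\mathcal N(0,\eta^2)-P_j\|\le\eta\sqrt j\,\|B_j'\|+2\|E_j\|\le C\eta .
\end{equation}
Next, let $l=\lfloor(m-1)/(N+1)\rfloor\ge m/(2N+2)$, and let $\Lambda$ be the distribution of $\alpha(X_1+\dots+X_l)+\eta G/\sqrt{N+1}$. Again by \eqref{f:split},
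\[
\|\Lambda'\|\le\alpha^{-1}\|B_l'\|+\sqrt{N+1}\,\|E_l\|/\eta\le C .
\]
Take $f_0\in C_b^\infty$ with $|f_0|\le1$, and apply Proposition~\ref{prop:identity} to $f(x)=\E[f_0(x+\eta G)]$. Then $g_\tau^{(j)}(x)=\E[f_0^{(j+1)}(x+V)]$ with $V=\alpha(X_2+\dots+X_m)+\eta G$. The distribution of $V$ is the convolution of $\Lambda^{*(N+1)}$ with a probability measure. Each factor $\Lambda$ removes one derivative at the cost $\|\Lambda'\|$, so $|g_\tau^{(j)}|\le C$ for $0\le j\le N$. Taking the supremum over $f_0$ gives
\[
\|(P_{m+1}-P_m)*\mathcal N(0,\eta^2)\|\le CJ_m^N(P).
\]
Together with \eqref{f:mollify}, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The bracket in the definition of $A$ is bounded by $2$ and, by Taylor's formula, by $u^2$. Hence $|A|\le2\omega$. Define
\[
r(u,z)=\big[g(u+z)-g(z)-ug'(z)\big]-\big[g(u)-g(0)-ug'(0)\big].
\]
Since $r(u,0)=0$ and $|\partial_zr(u,z)|\le u^2/2$, we have $|r(u,z)|\le u^2|z|/2$. In $K_g(u,v)=v\,g(u+\tau v)-\tau u\,g(u+\tau v)$, express the first value of $g$ through $r(u,\tau v)$ and the second through $r(\tau v,u)$. This gives
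\[
K_g(u,v)=v\,g(\tau v)-\tau u\,g(u)+u\,e_1(v)+v\,e_2(u)+\Psi(u,v),
\]
where $e_1$ and $e_2$ grow at most linearly, and
\[
\Psi(u,v)=v\,r(u,\tau v)-\tau u\,r(\tau v,u)\quad\text{satisfies}\quad|\Psi(u,v)|\le u^2v^2 .
\]
The measure $\mu=\gamma+\sigma$ has total mass one and first moment zero. The terms containing $e_1$ and $e_2$ therefore integrate to zero, and
\[
J_{m,\tau}(g,\mu)=\int A(\alpha x)\,\mu(dx)+\iint\Psi(\alpha x,\alpha y)\,\mu(dx)\,\mu(dy).
\]
We subtract the same identity for $\gamma$, whose left-hand side vanishes. Since $\mu\otimes\mu-\gamma\otimes\gamma=\sigma\otimes\mu+\gamma\otimes\sigma$, the two double integrals differ by at most $\alpha^4\kappa(2+\kappa)\le4\kappa/m^2$. Finally, \eqref{f:omega} gives $\sum_mJ_m^3(\mu)\le8\kappa+4\kappa\pi^2/6\le15\kappa$.
\end{proof}

\section{Proofs for the length of the path}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Part (a) follows from Lemma~\ref{lem:reduction}(a) with $\mu=P$, $a=\infty$, and $N=3$, and from Lemma~\ref{lem:linear} with $\sigma=\nu$.

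Under Prokhorov's condition, some convolution power of $P$ dominates a nonzero measure with a bounded density $u\ge0$. The function $u*u$ is continuous and not identically zero, so the assumption of Lemma~\ref{lem:reduction}(b) holds. Together with Lemma~\ref{lem:linear}, this gives $L_1^\TV<\infty$. Next, $L_1^\TV<\infty$ implies $d_m^\TV\to0$ by \eqref{f:trivial}. This in turn implies Prokhorov's condition, because $d_m^\TV=2$ whenever $P_m$ is singular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Constants may depend on $P$ in this proof, except in Step~1. We show that
\begin{equation}\label{f:goal}
\sum_{k\ge m}J_k^{q+2}(P)\le C\delta_m\qquad\text{and}\qquad d_m^w\ge c\,\delta_m .
\end{equation}
As $\delta_m\ge m^{-q/2}$, the theorem then follows from Lemma~\ref{lem:reduction} with $N=q+2$ and from \eqref{f:trivial}. The finitely many steps not covered by Lemma~\ref{lem:reduction}(b) only affect the constant. In Steps 1 and 2, $\alpha=(k+\tau^2)^{-1/2}$.

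\emph{Step 1: upper bound for $q=2$.} For $g\in\mathcal G_4$, Taylor's formula gives $|A(u)-\lambda u^3|\le u^4/3$, where $\lambda=(\tau^2-\tau)g''(0)/2$. In particular, $|\E[A(\alpha G)]|\le k^{-2}$. We apply Lemma~\ref{lem:linear} with $\sigma=\nu$ and split $\E[A(\alpha X)]$ at $|X|=z:=\sqrt m$. This yields
\[
J_k^4(P)\le2\,\E\big[\omega(X/\sqrt k);|X|>z\big]+\frac{|\E[X^3;|X|\le z]|}{k^{3/2}}+\frac{9+\E[X^4;|X|\le z]}{k^2}.
\]
Summing over $k\ge m$ and using \eqref{f:omega}, we obtain
\begin{equation}\label{f:q2}
\sum_{k\ge m}J_k^4(P)\le C\Big(\E[X^2;|X|>z]+\frac{|\E[X^3;|X|\le z]|}{z}+\frac{1+\E[X^4;|X|\le z]}{z^2}\Big).
\end{equation}
This holds for every $P\in\mathcal P$ with an absolute constant. For $q=2$, the right-hand side is $C\delta_m$.

\emph{Step 2: upper bound for $q\ge4$.} Let $z=\sqrt k$, and let $F$ be smooth with $|F^{(j)}(u)|\le B(1+|u|)$ for $0\le j\le q+2$. Let $\widetilde F$ be $F$ minus its Taylor polynomial of degree $q$ at $0$. For $|x|>z$, we have $|\widetilde F(\alpha x)|\le CB(x/z)^q$. For $|x|\le z$,
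\[
\Big|\widetilde F(\alpha x)-\frac{F^{(q+1)}(0)}{(q+1)!}(\alpha x)^{q+1}\Big|\le CB(x/z)^{q+2}.
\]
Hence $|\E[\widetilde F(\alpha X)]|\le CBz^{-q}\rho(z)$ and $|\E[\widetilde F(\alpha G)]|\le CBz^{-q-2}$. Since $\nu$ annihilates polynomials of degree at most $q$, and $\rho(z)\ge z^{-2}$,
\[
\Big|\int F(\alpha x)\,\nu(dx)\Big|\le CB\,k^{-q/2}\rho(\sqrt k).
\]
For $g\in\mathcal G_{q+2}$, this applies to $K_g(\cdot,v)$ with $B=C(1+|v|)$ and to $K_g(u,\cdot)$ with $B=C(1+|u|)$. Using $J_{k,\tau}(g,\gamma)=0$ and $P\otimes P-\gamma\otimes\gamma=\nu\otimes P+\gamma\otimes\nu$, we conclude that
\[
J_k^{q+2}(P)\le Ck^{-q/2}\rho(\sqrt k).
\]
For $z'\ge z$ and $i\in\{1,2\}$, we have $\rho_i(z')\le\rho_i(z)+\rho_0(z)-\rho_0(z')$, so that $\rho(z')\le2\rho(z)$. As $q\ge4$, summation over $k\ge m$ gives the first bound in \eqref{f:goal}.

\emph{Step 3: lower bound.} Let $t_0=\min(1,T)$ and $I(z)=z^q\int_0^{t_0}|h(t/z)|\,dt$. We claim that
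\begin{equation}\label{f:I}
I(z)\ge c\,\rho(z)\qquad\text{for all large }z .
\end{equation}

Suppose first that $\E[X^{q+2}]<\infty$. By the choice of $q$, the first moment of $P$ that differs from that of $\gamma$ has an order $r\in\{q+1,q+2\}$. Then $|h(s)|/|s|^r$ has a positive limit as $s\to0$, so $I(z)\ge cz^{q-r}$ for large $z$. On the other hand,
\[
\rho(z)\le|\E[X^{q+1}]|\,z^{-1}+Cz^{-2}\le Cz^{q-r}.
\]

Now suppose that $\E[X^{q+2}]=\infty$. The difference between $\cos u$ and its Taylor polynomial of degree $q$ is, up to sign, the $q$-fold integral of $1-\cos u$. It therefore has a constant sign, and its modulus lies between $c\min(u^q,u^{q+2})$ and $u^{q+2}$. Integrating against $\nu$ gives, for $0\le t\le1$,
\[
z^q|\operatorname{Re}h(t/z)|\ge t^{q+2}\big(c\,(\rho_0(z)+\rho_2(z))-Cz^{-2}\big).
\]
Since $z^2\rho_2(z)\to\infty$, we get $I(z)\ge c\,(\rho_0(z)+\rho_2(z))$ for large $z$. Expanding the sine and splitting at $|X|=z$ as in Step~2 gives
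\[
z^q|\operatorname{Im}h(t/z)|\ge\frac{t^{q+1}}{(q+1)!}\,\rho_1(z)-C\big(\rho_0(z)+\rho_2(z)\big).
\]
Thus $\rho_1\le C(I+\rho_0+\rho_2)\le CI$ for large $z$, which completes the proof of \eqref{f:I}.

Finally, $\psi_m(t)-\psi_0(t)=\psi_0(t)\big((1+\zeta)^m-1\big)$ with $\zeta=(h/\psi_0)(t/\sqrt m)$. As $h(s)=o(s^2)$, we have $m\zeta\to0$ uniformly on $[0,t_0]$. Hence $|\psi_m(t)-\psi_0(t)|\ge cm\,|h(t/\sqrt m)|$ on this interval for large $m$. The Cauchy--Schwarz inequality and \eqref{f:I} give $d_m^w\ge c\,\delta_m$ for large $m$. The bound extends to all $m$, because $d_m^w$ is never zero. Indeed, $d_m^w=0$ would imply $(\psi/\psi_0)^m=1$ near the origin, hence $h=0$ there by continuity, contradicting \eqref{f:I}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maximal}]
We have $L_m^\TV\le Cd_m^\TV$ by Theorem~\ref{thm:order}, the case $P=\gamma$ being trivial. The first claim follows from $d_k^\TV\le L_k^\TV\le L_m^\TV$. Next,
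\[
\int\sum_{k\ge m}|p_{k+1}-p_k|\,dx\le L_m^\TV .
\]
Thus $p_k$ converges almost everywhere, necessarily to its $L^1$-limit $\varphi$, and the integrand dominates $\sup_{k\ge m}|p_k-\varphi|$.

For the last claim, let $(Y_k)$ be a Markov chain in which $(Y_k,Y_{k+1})$ is a maximal coupling of $P_k$ and $P_{k+1}$, so that $\mathbb P(Y_{k+1}\ne Y_k)=\|P_{k+1}-P_k\|/2$. By the Borel--Cantelli lemma, the chain is almost surely eventually constant. Its limit $Y$ has distribution $\gamma$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
If $Q$ is normal, an affine change reduces the claim to $Q=\gamma$, $a_m=m^{-1/2}$, and $b_m=0$. The weak convergence $\widetilde P_m\to\gamma$ then forces $P\in\mathcal P$, by the converse of the central limit theorem \cite{kallenberg}. Hence Theorem~\ref{thm:finite} applies.

Otherwise, $Q$ has a density and $a_m=m^{-1/\lambda}$ for some $\lambda\in(0,2)$, see \cite{nolan}. Let $k_j=2^{j^2}$, and let $P=Q*\Pi$, where $\Pi$ is the compound Poisson distribution with
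\[
\widehat\Pi(s)=\exp\Big(-\sum_{j\ge1}\frac{1-\cos(k_j^{1/\lambda}s)}{jk_j}\Big).
\]
Then $\widetilde P_m=Q*\Pi_m$, where $\widehat\Pi_m=\exp(-\Lambda_m)$ and
\[
\Lambda_m(t)=\sum_{j\ge1}\frac m{jk_j}\Big(1-\cos\big((k_j/m)^{1/\lambda}t\big)\Big).
\]
With $b=\min(1,2/\lambda-1)>0$, the $j$-th term is at most $(2+t^2)\,j^{-1}2^{-b|j^2-\log_2m|}$. Hence $\Lambda_m(t)\to0$, so $\Pi_m$ converges weakly to the unit mass at zero. Since $Q$ has a density, $\|\widetilde P_m-Q\|\to0$.

The same bound shows that, uniformly for $|t|\le1$,
\[
\Lambda_{k_j}(t)=\frac{1-\cos t}{j}+O(2^{-bj})\qquad\text{and}\qquad\Lambda_{2^jk_j}(t)=O(2^{-bj}).
\]
For large $j$, the characteristic functions at the levels $k_j$ and $2^jk_j$ therefore have $\|\cdot\|_w$-distance at least $c/j$, with $c$ depending on $Q$. The ranges $[k_j,2^jk_j]$ are disjoint, so the length is infinite in this distance, and hence also in total variation.
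\end{proof}

\section{Proofs for the largest length and for samples}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
\emph{The case $T=\infty$.} Let $u$ be the density of $\nu*\mathcal N(0,\beta)$. Plancherel's theorem gives $\|u\|_2\le\eps$. Moreover, $\int(1+x^2)u\,dx=0$, and the negative part $u^-$ is bounded by the density of $\mathcal N(0,1+\beta)$. We use the Cauchy--Schwarz inequality for $|x|\le2\sqrt{(1+\beta)\ell}$ and the normal tail bound elsewhere to obtain
\[
\int(1+x^2)|u|\,dx=2\int(1+x^2)u^-\,dx\le C\eps\ell^{5/4}.
\]
Let $\sigma$ have the density $u*f$, where $f$ is a fixed real Schwartz function with $\widehat f(t)=e^{\beta t^2/2}$ on $[-1,1]$. This measure has both required properties.

\emph{The case $T<\infty$.} We construct a cutoff function with small spectrum by composing the Fej\'er kernel with a binomial tail, a standard way of flattening a function near the values $0$ and $1$. Let $k=\lceil2\ell/\log\ell\rceil$, $R=8k/T$, and
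\[
\theta(x)=\Big(\frac{\sin(x/R)}{x/R}\Big)^2,\qquad\chi=\sum_{j=k}^{2k}\binom{2k}j\theta^j(1-\theta)^{2k-j}\in[0,1].
\]
The function $\theta$ is the Fourier transform of a triangular density on $[-2/R,2/R]$, and $\chi$ is a polynomial of degree at most $2k$ in $\theta$ without constant term. Hence $\chi=\widehat f$ for a continuous function $f$ supported in $[-T/2,T/2]$.

Since $\chi\le(4\theta)^k$, we have $\chi(x)\le\min(1,(2R/x)^4)$, and so
\begin{equation}\label{f:chi1}
\|(1+x^2)\chi\|_2\le CR^{5/2}.
\end{equation}
Similarly, $1-\chi\le(4(1-\theta))^k\le(2x^2/R^2)^k$. Together with $\E[(1+G^2)G^{2k}]\le(2k+2)(2k)^k$, this gives
\begin{equation}\label{f:chi2}
\int(1+x^2)(1-\chi)\,d\gamma\le(2k+2)\Big(\frac{T^2}{16k}\Big)^k=\eps^{2+o(1)}\le\eps .
\end{equation}

Let $u\in L^2(\R)$ be the real function with $\widehat u=h\mathbf 1_{[-T,T]}$, so that $\|u\|_2\le C\eps$. For $|s|\le T/2$,
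\[
\widehat{\chi u}(s)=\int f(\xi)\,h(s+\xi)\,d\xi=\widehat{\chi\nu}(s).
\]
Therefore, $\sigma=\chi u\,dx+(1-\chi)\nu$ satisfies $\widehat\sigma=h$ on $[-T/2,T/2]$. In particular, $\int(1+x^2)\,d\sigma=h(0)-h''(0)=0$. As $(1-\chi)P$ is a positive measure,
\[
\int(1+x^2)\,d|\sigma|=2\int(1+x^2)\,d\sigma^-\le2\int(1+x^2)\chi|u|\,dx+2\int(1+x^2)(1-\chi)\,d\gamma .
\]
By \eqref{f:chi1} and \eqref{f:chi2}, this is at most $C\eps R^{5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Upper bounds in \textup{(a)} and \textup{(b)}.} For small $\eps$, the measure $\sigma$ from Lemma~\ref{lem:local} satisfies the assumptions of Lemma~\ref{lem:linear}, because $h(0)=h'(0)=0$. Lemma~\ref{lem:reduction}(a) with $\mu=\gamma+\sigma$ then gives
\[
\sum_{m\ge1}\big\|D_m\mathbf 1_{\{|t|\le a\sqrt m\}}\big\|_w\le C\eps R_\eps^{5/2}.
\]
For the remaining frequencies, we use $|\psi_j(t)-\psi_0(t)|\le j\,|h(t/\sqrt j)|$ for $j\in\{m,m+1\}$. If $a\sqrt m<|t|\le T$, then $s=t/\sqrt j$ satisfies $s^2\ge a^2/2$ and $|s|\le T$. Hence
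\[
\big\|(\psi_j-\psi_0)\mathbf 1_{\{|t|>a\sqrt m\}}\big\|_w^2\le j^{5/2}e^{-\beta a^2(j-1)/2}\,\eps^2 .
\]
These frequencies thus contribute at most $C\eps$ to $L_1^w$.

\emph{Upper bound in \textup{(c)}.} Let $\|\nu\|\le\eps\le1/4$. Then $\nu^-\le\gamma$ and $\|\nu^-\|\le\eps/2$. From $P\ge\gamma-\nu^-\ge0$, we get $P*P\ge\gamma*\gamma-2\gamma*\nu^-$. On $[-1,1]$, the right-hand side has density at least
\[
\frac{e^{-1/4}}{2\sqrt\pi}-\frac{\eps}{\sqrt{2\pi}}\ge\frac1{10}.
\]
Lemma~\ref{lem:reduction}(b) with $N=3$ therefore holds with an absolute constant. Furthermore,
\[
\int x^2\,d|\nu|=2\int x^2\,d\nu^-\le4\eps\ell+2\,\E[G^2;|G|>2\sqrt\ell]\le C\eps\ell .
\]
By Lemma~\ref{lem:linear}, $L_5^\TV\le C\eps\ell$. The first four steps contribute at most $C\eps$, since $\|P_j-\gamma\|\le j\eps$.

\emph{Reduction of the lower bounds.} Let $Q$ be a centered distribution with variance $1-\eta\in(0,1)$. For $y>1$, let $P^{(y)}\in\mathcal P$ be the mixture that gives weight $\eta/(y^2-1+\eta)$ to the uniform distribution on $\{-y,y\}$ and the remaining weight to $Q$. Then $\|P^{(y)}-Q\|\to0$ as $y\to\infty$. For fixed $m$, the distance $d_m^w$ of $P^{(y)}$ tends to $\|\mathcal S_m[\widehat Q]-\psi_0\|_w$. As $m\to\infty$, the latter tends to
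\[
\big\|e^{-(1-\eta)t^2/2}-\psi_0\big\|_w\ge c\eta .
\]
By \eqref{f:trivial}, both $L_1^w$ and $L_1^\TV$ of $P^{(y)}$ are at least $c\eta$ for all large $y$. It thus suffices to find $Q$ within distance $C\eps$ of $\gamma$ for which $\eta$ has the claimed order, and then to replace $\eps$ by $\eps/(2C)$.

Let $v(x)=1$ for $|x|\le1/2$, $v(x)=-1$ for $1/2<|x|\le1$, and $v(x)=0$ otherwise. For $R\ge1$, let $\sigma_R$ have the density $\eps R^{-1/2}v(x/R)$. Its moments of order $0$ and $1$ vanish, and
\[
\int x^2\,d\sigma_R=-\tfrac12\eps R^{5/2},\qquad\|\sigma_R\|=2\eps R^{1/2},\qquad\|\widehat\sigma_R\|_w\le2\sqrt\pi\,\eps,
\]
where the last bound follows from Plancherel's theorem.

\emph{Lower bounds in \textup{(b)} and \textup{(c)}.} Let $R=\sqrt\ell$. For small $\eps$, we have $\varphi\ge\sqrt{\eps/(2\pi)}\ge\eps$ on $[-R,R]$. Hence $Q=\gamma+\sigma_R$ is a distribution with $\eta=\eps\ell^{5/4}/2$, which proves (b). Likewise, $Q=\gamma+R^{-1/2}\sigma_R$ is a distribution with $\|Q-\gamma\|=2\eps$ and $\eta=\eps\ell/2$, which proves (c).

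\emph{Lower bound in \textup{(a)}.} Let $k=\lfloor\ell/(2\log\ell)\rfloor$ and $R=k/(4eT)$. Now $\gamma+\sigma_R$ is not positive, so we replace $\sigma_R$ by a measure on $[-1,1]$ with the same moments of order less than $k$. In terms of the Legendre polynomials $\mathsf L_j$, its density is
\[
u(x)=\sum_{j<k}\big(j+\tfrac12\big)\mathsf L_j(x)\int\mathsf L_j\,d\sigma_R,\qquad|x|\le1 .
\]
We have $|\mathsf L_j|\le1$ on $[-1,1]$ and $|\mathsf L_j|\le(2R)^j$ on $[-R,R]$. Therefore,
\[
|u|\le B:=k^2(2R)^kR^{1/2}\eps=\eps^{1/2+o(1)}.
\]
For small $\eps$, this is less than $\varphi(1)$, so $Q=\gamma+u\,dx$ is a centered distribution with $\eta=\eps R^{5/2}/2$. For $|t|\le T$, Taylor's formula and $k!\ge(k/e)^k$ give
\[
|\widehat u(t)-\widehat\sigma_R(t)|\le\frac{T^k}{k!}\big(2B+R^k\|\sigma_R\|\big)\le\frac{4BT^k}{k!}\le4k^2R^{1/2}2^{-k}\eps\le\eps .
\]
Hence $\|\widehat Q-\psi_0\|_w\le C\eps$. Since $R\asymp\ell/\log\ell$, the proof is complete.
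\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The first claim follows from \eqref{f:trivial} and Theorem~\ref{thm:finite}(a). The second follows from Lemma~\ref{lem:reduction}(a) and \eqref{f:q2}, since the bracket in \eqref{f:q2} is at most $|\E[X^3]|/z+3\,\E[X^4]/z^2$. The upper bound in the last claim is contained in Theorem~\ref{thm:worst}.

For the lower bound, choose $P\in\mathcal P$ with $d_1^w\le\eps/2$ and $L_1^w\ge c\eps R_\eps^{5/2}$, and draw independent observations from $P$. Almost surely, the empirical distribution of the $y_j$ converges weakly to $P$. Then $E^{(n)}\to d_1^w$ by dominated convergence, and $\liminf_nL^{(n)}\ge L_1^w$ by Fatou's lemma.
\end{proof}

\end{document}
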